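# Border's theorem under multiple priors: completeness or universality

Claude

*Autonomous unpublished manuscript*

**Abstract** Border's theorem describes the interim allocations of a single-good auction under one prior. Robust auction design needs the interim allocations that one auction produces under several priors at once. We determine when the theorem extends, for $n\ge2$ symmetric buyers, finitely many types and a finite set $\mathcal P$ of full-support i.i.d. priors. The jointly implementable interim allocations form a polymatroid, up to a linear change of coordinates, if and only if the types of $n-1$ buyers admit a complete sufficient statistic for $\mathcal P$. In that case we give explicit inequalities. Every other prior set is universal. After its types are split and reordered, any projection of a rational linear system on the unit cube appears as a slice of the implementable set, with monotone interim allocations and polynomially many types. When two priors are part of the input and there are two buyers, a strongly polynomial implementability test exists if and only if one exists for general linear feasibility.

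**Keywords** Reduced form auctions · Border's theorem · Multiple priors · Complete sufficient statistic · Polymatroids · Linear programming

## 1 Introduction

An auction must say who gets the good at every profile of bids. A buyer's incentives depend on much less, namely on his payment and his probability of winning, both averaged over the types of his opponents. These average probabilities are the *interim allocations*. Border's theorem tells the seller which of them are achievable, so that she can design an auction without listing the profiles.

In robust auction design the seller holds a set $\mathcal P$ of priors, and one auction has a different interim allocation under each of them. Koçyiğit, Bayrak and Pınar (2018) noted that applying Border's theorem to each prior separately is not enough, because the allocation rules obtained need not agree. Having no joint condition, they worked with the full allocation rule instead.

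We ask for which prior sets a joint Border theorem exists. The answer is a classical notion from statistics, and there is no intermediate case. A prior set either keeps the polymatroid structure of the one-prior problem or, after its types are split, encodes arbitrary linear programs.

Section 2 discusses earlier work. Section 3 states the dichotomy and proves its positive half. Section 4 proves the negative half, and Sect. 5 concludes. For finitely many types and finitely many full-support i.i.d. priors, our results are these:

1. The implementable set is linearly isomorphic to a polymatroid exactly when the opponents' types have a complete sufficient statistic. For exponential families such as the binomial, Border's inequality is a polynomial inequality in the parameter, and the joint condition is that it holds coefficient by coefficient.
2. Without a complete sufficient statistic, splitting and reordering types produces every rational polytope as a slice. Consequently no test that examines a bounded number of sets of types at a time works for all splittings, even for monotone interim allocations. This needs no complexity assumption and holds for each fixed $n\ge2$.
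3. Testing implementability for two buyers and two given priors is equivalent to general linear feasibility under strongly polynomial reductions.

## 2 Literature review

For one prior $f$ on a finite type set $T$, Border (1991) proved the following.

> *An interim allocation $A\ge0$ is implementable if and only if $n\sum_{i\in S}f_iA(i)\le1-\big(\sum_{i\notin S}f_i\big)^n$ for every $S\subseteq T$.*

It suffices to check upper level sets of $A$. Border (2007) and Che, Kim and Mierendorff (2013) treat asymmetric and correlated buyers, the latter by network flows. Vohra (2011) and Alaei et al. (2012) exploit the polymatroid structure, and Cai, Daskalakis and Weinberg (2011) give threshold tests for asymmetric buyers. All these results concern a single distribution. Our Proposition 1 is their flow argument applied conditionally on a sufficient statistic. The use of completeness to pass from unconditional to conditional expectations follows Lehmann and Scheffé (1950).

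Gopalan, Nisan and Roughgarden (2018) rule out Border theorems for public projects and several other environments, unless the polynomial hierarchy collapses. Valenzuela-Stookey (2022) gives approximate characterizations for matching. The barrier of Gopalan et al. rests on #P-hardness as the number of buyers grows. It cannot distinguish between our prior sets when that number is fixed, because the full linear program then has polynomial size.

Our negative result is in the spirit of the universality of two-commodity flows (Itai 1978) and three-way transportation polytopes (De Loera and Onn 2006). In those problems the reduction may choose the network or the capacities. In an auction every type meets every other type, the capacities are products of probabilities, and incentives require monotonicity. Our construction uses alternating sums of translates, known in discrete tomography as switching components (Hajdu and Tijdeman 2001).

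The closest work is Koçyiğit et al. (2018), whose model with an ambiguity averse seller and ambiguity neutral buyers we adopt. They derive an optimal auction for two buyers and two priors under regularity assumptions, and they leave the joint feasibility condition undetermined. We know of no later characterization of it.

## 3 Reduced form problem with a complete prior set

### 3.1 Formulation

There are $n\ge2$ buyers and a type set $T=\{1,\dots,m\}$. The finite set $\mathcal P$ consists of probability mass functions that are positive on $T$. For a tuple $s$ of types, $f(s)$ is the product of their probabilities.

An *allocation rule* gives a share $a(i,s)\ge0$ to a buyer of type $i$ whose opponents have types $s\in T^{n-1}$. It is symmetric in $s$ and satisfies

$$\sum_{k=1}^n a(t_k,t_{-k})\le1\qquad\forall t\in T^n.\tag{1}$$

A *family* $A$ consists of vectors $A(i)=(A_f(i))_{f\in\mathcal P}$, $i\in T$. It is *implementable* if a single allocation rule satisfies

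$$A_f(i)=\sum_{s\in T^{n-1}}f(s)\,a(i,s)\qquad\forall i\in T,\ \forall f\in\mathcal P.\tag{2}$$

It is *monotone* if $0\le A_f(1)\le\dots\le A_f(m)$ for every $f$. The robust design problem of Koçyiğit et al. (2018) is

$$\max\Big\{\min_{f\in\mathcal P}\sum_{i}\Big(if_i-\sum_{j>i}f_j\Big)A_f(i)\ :\ A\text{ monotone and implementable}\Big\}.\tag{3}$$

Fix a reference prior $\pi\in\mathcal P$. The *likelihood vector* of a tuple $s$ is $\ell(s)=(f(s)/\pi(s))_{f\in\mathcal P}$. Such vectors are multiplied and divided coordinatewise. Put

$$\Sigma=\{\ell(s):s\in T^{n-1}\},\qquad \Sigma^+=\{\ell(t):t\in T^n\}.$$

Every likelihood vector has $\pi$-coordinate 1, so distinct ones are not parallel.

**Definition 1** The set $\mathcal P$ is *complete* for $n$ buyers if $\Sigma$ is linearly independent.

This says that a function of $\ell(s)$ with mean zero under every prior must vanish. The statistic $\ell(s)$ is minimal sufficient, and a complete sufficient statistic is minimal (Bahadur 1957). So Definition 1 holds exactly when the opponents' types admit a complete sufficient statistic.

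**Definition 2** A *refinement* of $\mathcal P$ consists of a type set $\hat T=\{1,\dots,\hat m\}$, a map $\kappa:\hat T\to T$, and weights $h_i>0$ that sum to 1 on each set $\kappa^{-1}(c)$. Its priors are $\hat f_i=h_if_{\kappa(i)}$, $f\in\mathcal P$.

Thus types are split in proportions on which all priors agree. The map $\kappa$ need not preserve order. A refinement adds no ambiguity, since the likelihood vector has the same distribution as before under each prior.

The probability that the winner's type lies in $S$ is $W_f(S)=n\sum_{i\in S}f_iA_f(i)$. Border's theorem examines one such quantity at a time. The next definition allows much more general tests.

**Definition 3** A family is *$r$-consistent* if, for any $r$ sets of types $S_1,\dots,S_r$, some implementable family has the same values $W_f(S_1),\dots,W_f(S_r)$ for all priors $f$.

With one prior, Border's theorem says that 1-consistency implies implementability. Our main result is the following.

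**Theorem 1** *For every $n\ge2$ and every $\mathcal P$ as above, the following are equivalent.*

*(a) $\mathcal P$ is complete for $n$ buyers.*

*(b) The set of implementable families is the image of a polymatroid under an injective linear map.*

*(c) There is an $r$ such that, in every refinement of $\mathcal P$, every monotone $r$-consistent family is implementable.*

*Moreover, fix $n$ and a rational $\mathcal P$. Deciding whether a given rational monotone family on a given rational refinement is implementable is in NC if (a) holds, and is P-complete under NC reductions otherwise.*

Here NC is the class of problems solvable in polylogarithmic parallel time with polynomially many processors. The proof is completed in Sect. 4.4.

### 3.2 Network representation

For an allocation rule $a$ and $\sigma\in\Sigma$, let

$$B(i,\sigma)=\sum_{s:\ \ell(s)=\sigma}\pi(s)a(i,s),\qquad\text{so that}\qquad A(i)=\sum_{\sigma\in\Sigma}B(i,\sigma)\,\sigma.\tag{4}$$

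Set $B(i,\sigma)=0$ for $\sigma\notin\Sigma$. For $\tau\in\Sigma^+$, let $\rho_\tau(S)$ be the $\pi$-probability that a profile $t\in T^n$ has $\ell(t)=\tau$ and contains a type from $S$.

**Proposition 1** *An array $B\ge0$ on $T\times\Sigma$ comes from an allocation rule if and only if*

$$n\sum_{i\in S}\pi_i\,B\big(i,\tau/\ell(i)\big)\le\rho_\tau(S)\qquad\forall\tau\in\Sigma^+,\ \forall S\subseteq T.\tag{5}$$

*Proof* For each $\tau$, consider a transportation problem. A profile $t$ with $\ell(t)=\tau$ has supply $\pi(t)$ and can ship to the types it contains. Type $i$ has demand $n\pi_iB(i,\tau/\ell(i))$.

An allocation rule that induces $B$ gives a feasible shipment. Conversely, take a feasible shipment for each $\tau$ and average it over permutations of the buyers. Divide the amount sent from $t$ to $i$ by $\pi(t)$ and by the number of buyers of type $i$ in $t$. The result is an allocation rule that induces $B$. By the max-flow min-cut theorem, the shipments exist exactly when (5) holds. □

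Each $\rho_\tau$ is a weighted coverage function, so it is nondecreasing and submodular. Each variable $B(i,\sigma)$ occurs only with $\tau=\ell(i)\sigma$. Hence the variables $n\pi_iB(i,\sigma)$ range over a product of polymatroids, which is a polymatroid.

### 3.3 Projecting out the allocation rule

**Theorem 2** *Let $\mathcal P$ be complete. A family $A$, on $T$ or on a refinement, is implementable if and only if every $A(i)$ is a nonnegative combination of $\Sigma$ and the unique coefficients $B(i,\sigma)$ satisfy (5). Statement (b) holds, statement (c) holds with $r=m$, and the decision problem of Theorem 1 is in NC.*

*Proof* Refinement does not change $\Sigma$, and completeness makes the map $B\mapsto A$ in (4) injective. With Proposition 1, this gives the characterization and (b).

Let $A$ be $m$-consistent on a refinement. Testing singletons shows that each $A(i)$ is a nonnegative combination of $\Sigma$. Given $S\subseteq\hat T$, put $S_c=S\cap\kappa^{-1}(c)$ for $c\in T$. Then

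$$\big(W_{\hat f}(S_c)\big)_{f\in\mathcal P}=n\,\ell(c)\sum_{\sigma\in\Sigma}\Big(\sum_{i\in S_c}\hat\pi_iB(i,\sigma)\Big)\sigma .$$

By independence, these $m$ vectors determine the inner sums, and hence the left side of (5). They agree with those of an implementable family, so (5) holds. This proves (c).

For the algorithm, put $u_c=\sum_{i\in S_c}h_i$. The right side of (5) for the refinement is

$$\sum_{t\in T^n:\ \ell(t)=\tau}\pi(t)\Big(1-\prod_{k=1}^n(1-u_{t_k})\Big),$$

which is concave in each $u_c\in[0,1]$ separately.

Fix $\tau$, $c$ and the sets $S_{c'}$ with $c'\ne c$. Sort $\kappa^{-1}(c)$ by decreasing $B(i,\tau/\ell(c))$. The left side of (5) is at most the piecewise linear function of $u_c$ that interpolates its values on initial segments. This function minus the right side is convex between breakpoints, so an initial segment maximizes the violation.

Repeating the argument for each $c$ leaves at most $|\Sigma^+|(\hat m+1)^m$ inequalities. For fixed $n$ and $\mathcal P$, the computation of $B$, the sorting and these checks are all in NC. □

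**Proposition 2** *Statement (b) implies statement (a).*

*Proof* An allocation rule is chosen separately at each unordered profile $t$. So the set $F$ of implementable families is a Minkowski sum of simplices, one for each such $t$. The vertices of this simplex are 0 and one family for each type $i$ in $t$. That family is a positive multiple of $\ell(t)/\ell(i)$ at $i$ and is zero at the other types.

For $\sigma\in\Sigma$, let $D^\sigma$ be the family equal to $\sigma$ at type 1 and zero elsewhere. It is an edge direction of a summand, hence of $F$. A positive multiple of it also belongs to $F$.

Every edge of a polymatroid is parallel to a unit vector or to a difference of two unit vectors (Topkis 1984). Under (b), the preimage of $D^\sigma$ is a nonnegative edge direction, so it is a multiple of a unit vector. The $D^\sigma$ are pairwise nonparallel, so these unit vectors are distinct. Therefore $\Sigma$ is linearly independent. □

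### 3.4 Which prior sets are complete

**Proposition 3** *If $\ell$ takes $d$ values on $T$, completeness requires $|\mathcal P|\ge(n-1)(d-1)+1$. In particular, $\mathcal P$ is incomplete whenever $2\le|\mathcal P|<n$. Two priors are complete if and only if $n=2$ and their likelihood ratio takes two values.*

*Proof* Coordinatewise multiplication by a positive vector preserves the lexicographic order. Start with $n-1$ copies of the smallest value of $\ell$, and raise the entries one step at a time. This gives $(n-1)(d-1)+1$ distinct members of $\Sigma\subset\mathbb R^{\mathcal P}$. The other claims follow because $d\ge2$ when $|\mathcal P|\ge2$, and two distinct likelihood vectors are independent. □

Adding priors can restore completeness. Let $m\ge2$, fix $w_1,\dots,w_m>0$, and write $Z_S(z)=\sum_{i\in S}w_iz^i$. The distributions $f^z_i=w_iz^i/Z_T(z)$, $z>0$, form an exponential family. Shifted binomial, truncated geometric and truncated Poisson distributions are examples.

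**Corollary 1** *Let $\mathcal P$ consist of at least two of the distributions $f^z$. A family $A$ is implementable if and only if there are nonnegative combinations $G_i$ of $z^{n-1},\dots,z^{(n-1)m}$ such that $A_{f^z}(i)=G_i(z)/Z_T(z)^{n-1}$ for $f^z\in\mathcal P$, and*

$$Z_T(z)^n-Z_{T\setminus S}(z)^n-n\sum_{i\in S}w_iz^iG_i(z)\tag{6}$$

*has nonnegative coefficients for every $S\subseteq T$. The set $\mathcal P$ is complete exactly when $|\mathcal P|\ge(n-1)(m-1)+1$, and then $A$ determines the $G_i$ by interpolation.*

*Proof* The $f^z$-coordinate of $\ell(s)$ is $z^{\sum_k s_k}$, up to one positive factor depending only on $z$ and another depending only on $\sum_k s_k$. Thus likelihood vectors correspond to sums of types, and the criterion for completeness follows from the Vandermonde determinant.

Let $\pi=f^{z_0}$. If $\sigma$ corresponds to the sum $j$, give $z^j$ the coefficient $B(i,\sigma)Z_T(z_0)^{n-1}/z_0^j$ in $G_i$. Then (4) becomes the stated formula for $A$, and the inequalities (5) become the coefficient conditions on (6). □

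Applying Border's theorem prior by prior only makes the *values* of (6) nonnegative. For each power of $z$, the coefficient conditions can be separated by submodular minimization. So for rational data the ellipsoid method (Grötschel et al. 1988) solves (3) for any finite subset of this exponential family, in time polynomial in $n$ and the input length. No hazard rate assumption is needed.

## 4 Reduced form problem with an incomplete prior set

### 4.1 Formulation

**Theorem 3** *Let $\mathcal P$ be incomplete for $n$ buyers, and let*

$$Q=\{v\in[0,1]^d:\ Mu\ge b^0+Hv\ \text{ for some }u\in[0,1]^E\},$$

*where $M,H,b^0$ are rational. There are a refinement of $\mathcal P$ and an injective affine map from $\mathbb R^d$ to its families with two properties. The image of $v$ is implementable if and only if $v\in Q$, and it is strictly monotone for all $v\in[0,1]^d$.*

*For fixed $n$ and $\mathcal P$, the number of types is polynomial in the encoding length of $(M,H,b^0)$. If $\mathcal P$ is also rational, the construction takes polynomial time.*

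For example, this applies to two buyers and the priors $\frac13(1,1,1)$ and $\frac13(1-\varepsilon,1,1+\varepsilon)$, for every $0<\varepsilon<1$.

The idea is to choose interim allocations that force the good to go to a buyer with the highest *score*. Only tie-breaking then remains free. A linear dependence in $\Sigma$ lets a type gain in some ties and lose in others without any prior detecting the change. These changes will be the variables $u$.

Choose a linear functional $\theta$ that is injective on $\Sigma$. A *score function* is a positive function on $\Sigma$ that is affine in $\theta$. Since $\sigma_\pi=1$, every affine function of $\theta$ on $\Sigma$ is the restriction of a linear functional. In particular, for two chosen vectors $\sigma^0\ne\sigma^1$ of $\Sigma$ we may assume $\theta(\sigma^0)=0$ and $\theta(\sigma^1)=1$.

For a finite set $X$ of score functions, call $y\in\mathbb R^{X\times\Sigma}$ *balanced* if

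$$\sum_{\sigma\in\Sigma}y(x,\sigma)\,\sigma=0\qquad\forall x\in X,\tag{7}$$

$$\sum_{x:\ x(\sigma)=z}y(x,\sigma)=0\qquad\forall\sigma\in\Sigma,\ \forall z\in\mathbb R.\tag{8}$$

A *circuit* is a nonzero $\gamma\in\mathbb R^\Sigma$ with $\sum_\sigma\gamma(\sigma)\sigma=0$ whose support is minimal. Its support has at least three elements, and every linear relation supported there is a multiple of $\gamma$.

### 4.2 Encoding a matrix by ties

**Proposition 4** *Let $M\in\{0,\pm1\}^{J\times E}$ have no zero column. For each $e\in E$, let $\gamma^e$ be a circuit whose support contains $\sigma^0$ and $\sigma^1$, and let $C_e$ be the rest of its support. There is a set $X$ of at most $|J|(1+5\sum_e2^{|C_e|})$ score functions, with distinguished members $o_j$, $j\in J$, such that:*

*(i) For $x,x'\in X$, the equality $x(\sigma)=x'(\sigma')$ implies $\sigma=\sigma'$. Also $o_j(\sigma)\ne o_{j'}(\sigma)$ for all $\sigma$ and $j\ne j'$.*

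*(ii) The balanced arrays are exactly the combinations $\sum_eu_ey^e$ of certain arrays $y^e$ with $y^e(x,\cdot)\in\{0,\pm\gamma^e\}$ and $y^e(o_j,\cdot)=M_{je}\gamma^e$.*

*Proof* *The graph.* We build a bipartite graph, starting from node-disjoint edges, one for each row $j$. For each column $e$, form an oriented simple cycle $\Gamma_e$ through the edges of the rows with $M_{je}\ne0$. It crosses the edge of row $j$ from left to right if $M_{je}=1$, and from right to left if $M_{je}=-1$. Consecutive row edges are joined by a path through two or three new nodes, as parity requires.

For an edge $g$ of $\Gamma_e$, let $\chi_e(g)$ be $1$ if $g$ is crossed from left to right, and $-1$ otherwise. The two edges of $\Gamma_e$ at any of its nodes have opposite signs.

*The score functions.* Introduce a parameter $\alpha_\nu$ for every node $\nu$, and a *shift parameter* $\alpha_{e,\sigma}$ for every $e\in E$ and $\sigma\in C_e$. For an edge $g$ with left end $g^-$ and right end $g^+$, define

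$$x_g=\alpha_0+(1-\theta)\alpha_{g^-}+\theta\alpha_{g^+},$$

$$x_{g,e,I}=x_g+\sum_{\sigma\in I}\alpha_{e,\sigma}\big(\theta-\theta(\sigma)\big)\qquad(g\in\Gamma_e,\ I\subseteq C_e).$$

Let $X$ consist of these functions, and let $o_j=x_g$ for the edge $g$ of row $j$.

Each value $x(\sigma)-\alpha_0$ is a linear form in the parameters, with coefficients in $\Delta=\{\theta(\sigma)-\theta(\sigma'):\sigma,\sigma'\in\Sigma\}$. Let $K$ be 2 plus the ratio of the largest to the smallest distance between distinct members of $\Delta$. Give the parameters the values $K,K^2,K^3,\dots$, and choose $\alpha_0$ to make all scores positive. In a nonzero difference of two forms, the highest power of $K$ dominates. Hence two scores are equal only if their forms are identical.

The coefficients of the right nodes in $x(\sigma)$ sum to $\theta(\sigma)$, so equal scores occur only at the same $\sigma$. Comparing coefficients shows that two members of $X$ tie in exactly the following cases:

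- At $\sigma^0$, when they use the same left node and the same shift parameters.
- At $\sigma^1$, when they use the same right node and the same shift parameters.
- At any other $\sigma$, when they use the same edge and, apart from parameters of the form $\alpha_{e,\sigma}$, the same shift parameters.

This proves (i).

*The balanced arrays.* Set $y^e(x_{g,e,I},\cdot)=(-1)^{|I|}\chi_e(g)\gamma^e$, and let $y^e$ be zero elsewhere. Then (7) holds. In (8), adjacent edges cancel at $\sigma^0$ and $\sigma^1$. At $\sigma\in C_e$, the terms with $I$ and $I\cup\{\sigma\}$ cancel, where $\sigma\notin I$. So $y^e$ is balanced.

Conversely, let $y$ be balanced and let $I\ne\emptyset$. The function $x_{g,e,I}$ ties with no other member outside the support of $\gamma^e$. By (8) and (7), $y(x_{g,e,I},\cdot)$ is therefore a multiple of $\gamma^e$. The ties at $\sigma^0$ and $\sigma^1$ make these multiples alternate around $\Gamma_e$, so they equal $\chi_e(g)\lambda_{e,I}$ for some number $\lambda_{e,I}$.

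For $\sigma\in C_e\setminus I$, the only other member that ties with $x_{g,e,I}$ at $\sigma$ is $x_{g,e,I\cup\{\sigma\}}$. Hence $\lambda_{e,I\cup\{\sigma\}}=-\lambda_{e,I}$. It follows that $\lambda_{e,I}=(-1)^{|I|}u_e$ for a single number $u_e$.

The balanced array $y-\sum_eu_ey^e$ is now supported on the unshifted functions $x_g$. These tie with one another only at $\sigma^0$ and $\sigma^1$, so by (8) the array vanishes at every other $\sigma$. Since $\sigma^0$ and $\sigma^1$ are independent, (7) makes it zero. □

### 4.3 Embedding the ties in an auction

**Proposition 5** *Let $X$ and the $o_j$ satisfy Proposition 4(i), and let $R\ge1$. For each $j\in J$, choose $\bar\sigma^j\in\Sigma$ that neither maximizes nor minimizes $\theta$. There are a refinement of $\mathcal P$ and an injective affine map $b\mapsto A^b$ on $\mathbb R^J$ such that:*

*(i) If $A^b$ is implementable, some balanced $y$ satisfies $y(o_j,\bar\sigma^j)\ge b_j$ for all $j$.*

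*(ii) If such a $y$ exists with $\|y\|_\infty\le R$, and $\|b\|_\infty\le R$, then $A^b$ is implementable.*

*(iii) If $\|b\|_\infty\le R$, then $A^b$ is strictly monotone.*

*Proof* *The refinement.* Write $X=\{x^1,\dots,x^N\}$, and let $z_1<\dots<z_L$ be the values taken by its members. Each $z_l$ is taken at a unique vector $\sigma(l)\in\Sigma$. Put

$$\mu=\min_{f\in\mathcal P,\,c\in T}f_c,\quad\beta=\frac{\mu^{n-1}}{(nm)^2},\quad\eta=\frac{\beta}{3^{n+2}},\quad\delta=\eta^{N+1},\quad\epsilon=\frac{\delta(\mu\delta^L)^{n-1}}{2R}.$$

Each $x\in X$ is a new type, with $\kappa(x)=1$ and weight $\delta^L/N$. There are also *ladder types* $(l,c)$ for $1\le l\le L$ and $c\in T$, with $\kappa(l,c)=c$. We call $l$ the level of $(l,c)$. Its weight is $\delta^{L-l}$ if $l<L$. The type $(L,c)$ takes the remaining weight, which lies in $[1-2\delta,1]$. The types are ordered in the last step of the proof.

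*The base rule.* A buyer of type $x$ facing $s$ has score $x(\ell(s))$. A buyer of type $(l,c)$ has score $z_l$. In both cases the score of type $i$ is $\xi_i(\ell(s))$ for a linear functional $\xi_i$.

A buyer of type $(l,c)$ holds $c$ tickets and a buyer of type $x^k$ holds $\eta^k$ tickets. The exception is that type $o_j$ holds no tickets when $\ell(s)=\bar\sigma^j$. The rule $a^0$ divides the good among the buyers with the highest score in proportion to their tickets, and equally if they hold none.

*Changing the tie-breaking.* For each $l$, fix a tuple $s^l$ of $n-1$ ladder types of level $l$ with $\ell(s^l)=\sigma(l)$. The $\hat\pi$-probability $q_l$ of the set of its permutations is at least $(\mu\delta^L)^{n-1}$. If $x(\sigma)=z_l$, all buyers tie at the profile $(x,s^l)$. Distinct pairs $(x,\sigma)$ give distinct unordered profiles.

For any array $y\in\mathbb R^{X\times\Sigma}$, define $a[y]$ by changing $a^0$ at these profiles and their permutations. Add $\epsilon y(x,\sigma)/q_l$ to the share of $x$, and subtract this amount in equal parts from the other buyers. The shares in $a[y]$ may be negative. They still sum to 1 and vanish outside the highest scorers. If $\|y\|_\infty\le2R$, no share changes by more than $\delta$.

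The entry $y(x,\sigma)$ raises $B(x,\sigma)$ by $\epsilon y(x,\sigma)$. Under $\hat f$, it moves winning probability

$$n\epsilon\,\hat f_x\,\sigma_f\,y(x,\sigma)\tag{9}$$

to type $x$, in equal parts from the $n-1$ buyers in $s^l$. The number $\hat f_x$ is the same for all $x\in X$. So adding a balanced array changes no interim allocation, by (7) for the types in $X$ and by (8) for the ladder types.

Let $y^b$ equal $-b_j$ at $(o_j,\bar\sigma^j)$ and zero elsewhere. Define $A^b$ by applying (2) to $a[y^b]$. This map is affine, and it is injective because $A^b(o_j)=A^0(o_j)-\epsilon b_j\bar\sigma^j$.

*Proof of (i).* By (4), the expected score of the winner under $\hat\pi$, counting no sale as zero, is

$$n\sum_i\hat\pi_i\,\xi_i(A(i)).$$

It depends only on the family $A$. For $a[y^b]$ it equals the expected highest score. Scores and profile probabilities are positive. Hence any allocation rule $a$ that implements $A^b$ gives the whole good to the highest scorers at every profile.

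Let $B$, $B^b$ and $B^0$ be the arrays (4) of $a$, $a[y^b]$ and $a^0$. Put $y=(B-B^b)/\epsilon$ on $X\times\Sigma$. Equality of the interim allocations gives (7).

Under both $a$ and $a[y^b]$, the expected total share of buyers with score $z_l$ is the probability that $z_l$ is the highest score. The part going to ladder types is determined by $A^b$. So the remaining part, $n\sum_{x:\,x(\sigma(l))=z_l}\hat\pi_xB(x,\sigma(l))$, is unchanged when $B$ is replaced by $B^b$. This gives (8).

Finally, suppose that $\ell(s)=\bar\sigma^j$ and $a^0(o_j,s)>0$. Then no highest scorer holds a ticket, so by Proposition 4(i) they all have type $o_j$. Symmetry forces $a(o_j,s)=a^0(o_j,s)$. Therefore

$$B(o_j,\bar\sigma^j)\ge B^0(o_j,\bar\sigma^j)=B^b(o_j,\bar\sigma^j)+\epsilon b_j,$$

which says that $y(o_j,\bar\sigma^j)\ge b_j$.

*Proof of (ii).* The shares $a[y^b+y]$ induce $A^b$, and it remains to check that they are nonnegative. At the profile attached to $(o_j,\bar\sigma^j)$, the share of $o_j$ is $\epsilon(y(o_j,\bar\sigma^j)-b_j)/q_l\ge0$. Every other share that changes starts from at least $\eta^N/(nm)\ge\delta$ and changes by at most $\delta$.

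*Proof of (iii).* Define the *height* of a type as the index of its largest possible score. Order the types by height. Within one height, put the types $x^k$ first, by decreasing $k$, and then the ladder types, by increasing $c$.

Fix a prior $f$, a level $l$, and a type $i$ of height at most $l$. For $s\in T^{n-1}$, write $(l,s)$ for the corresponding tuple of ladder types of level $l$. Put

$$\omega_l=\delta^{(n-1)(L-l)},\qquad \Phi_l(i)=\sum_{s\in T^{n-1}}f(s)\,a^0\big(i,(l,s)\big).$$

We claim that

$$\big|A^b_{\hat f}(i)/\omega_l-\Phi_l(i)\big|\le3^n\delta.\tag{10}$$

Type $i$ receives nothing if an opponent is a ladder type above level $l$. An opponent is a ladder type of level $l$ with probability at most $\delta^{L-l}$. He is a lower ladder type or belongs to $X$ with probability at most $2\delta^{L-l+1}$. So the contributing tuples not of the form $(l,s)$ have total probability at most

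$$\omega_l\big((1+2\delta)^{n-1}-1\big)\le3^{n-1}\delta\omega_l.$$

Shares on these tuples have absolute value at most 2. The probability of $(l,s)$ lies between $(1-2(n-1)\delta)\omega_lf(s)$ and $\omega_lf(s)$, and the share there differs from $a^0$ by at most $\delta$. The total error is at most $(2\cdot3^{n-1}+2n-1)\delta\le3^n\delta$, which proves (10).

The ticket rule gives the following values of $\Phi_l$:

- If $i$ has height below $l$, then $\Phi_l(i)=0$.
- If $x^k$ has height $l$, then $\beta\eta^k\le\Phi_l(x^k)\le\eta^k$. Indeed, $x^k$ is nonconstant by Proposition 4(i), so its maximum occurs at an extreme value of $\theta$, where it keeps its tickets. It ties with probability at least $\mu^{n-1}$, and then receives between $\eta^k/(nm)$ and $\eta^k$.
- For a ladder type, $\Phi_l(l,c)=\sum_sf(s)\,c/(c+s_1+\dots+s_{n-1})$. This is at least $\beta$, and it grows by at least $\beta$ when $c$ grows by 1.

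Take two consecutive types, and let $l$ be the height of the second. Their values of $\Phi_l$ increase by at least $\beta\eta^N/2$, which exceeds $2\cdot3^n\delta$. By (10), their interim allocations strictly increase. The same estimates show that the first type has a positive interim allocation. □

### 4.4 Completing the dichotomy

*Proof of Theorem 3* We first reduce to $M$ with entries in $\{0,\pm1\}$, leaving alone the rows already of this form. In each other row, clear denominators, expand the coefficients in binary and divide by a large power of 2. The left side becomes a signed sum of distinct terms $2^{-k}u_e$. Represent these terms by new variables in $[0,1]$. Half of a variable $u$ is obtained from the equations $u'=u''$ and $u'+u''=u$. Write each equation as two inequalities, and include all bounds on $u$ and $v$ as rows. The new system has polynomial size and no zero column.

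Since $\mathcal P$ is incomplete, there is a circuit $\gamma$. Its support contains a vector $\sigma^0$ whose $\theta$-value lies strictly between those of two others. Let $\sigma^1$ be another member of the support. Normalize $\theta$ as in Sect. 4.1, and scale $\gamma$ so that $\gamma(\sigma^0)=1$.

Apply Proposition 4 with every $\gamma^e=\gamma$. A balanced array $y=\sum_eu_ey^e$ then has $y(o_j,\sigma^0)=(Mu)_j$. Apply Proposition 5 with every $\bar\sigma^j=\sigma^0$, choosing $R$ to bound both $|E|\|\gamma\|_\infty$ and $\|b^0+Hv\|_\infty$ on the cube. The required map is $v\mapsto A^{b^0+Hv}$.

There are $N+mL\le N(1+m|\Sigma|)$ types, which is polynomial for fixed $n$ and $\mathcal P$. If $\mathcal P$ is rational, we can take $\theta$ and $\gamma$ rational. All numbers are then given by the explicit formulas above, with polynomially bounded exponents and numbers of terms. □

*Proof of Theorem 1* In view of Theorem 2 and Proposition 2, it remains to treat an incomplete $\mathcal P$.

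Suppose that (c) holds for some $r$. Take $d>2^{3nr}$, and apply the construction above to the system $u_j\ge v_j$ for $1\le j\le d$, $\sum_jju_j\le1$. Then

$$Q=\Big\{v\in[0,1]^d:\sum_{j=1}^d jv_j\le1\Big\}.$$

For given sets $S_1,\dots,S_r$, the attainable winning probabilities form a polytope. So $r$-consistency is a finite system of linear inequalities, each involving the winning probabilities of only $r$ sets. Substitute our affine map into this system. By (c), the result defines $Q$ within the cube. The facet $\sum_jjv_j=1$ meets the interior of the cube, so some inequality becomes a positive multiple of $\sum_jjv_j\le1$. It has $d$ distinct coefficients.

On the other hand, $v_j$ occurs in exactly three rows: $u_j\ge v_j$, $0\ge-v_j$ and $0\ge v_j-1$. By (9), it moves winning probability at three unordered profiles, in amounts that do not depend on $j$. Its coefficient is therefore determined by which of the $r$ sets contain the type of each of these $3n$ buyers. This allows at most $2^{3nr}<d$ distinct coefficients, a contradiction. Hence (c) fails.

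For fixed $n$, the decision problem is in P because (1)–(2) has polynomial size. For hardness we use the circuit value problem (Greenlaw et al. 1995). Give every gate a variable in $[0,1]$. An AND gate with distinct inputs contributes $u\le u'$, $u\le u''$ and $u\ge u'+u''-1$. A NOT gate contributes $u+u'=1$. Fix the inputs and require output 1.

This system has coefficients in $\{0,\pm1\}$ and is feasible exactly when the circuit accepts. Apply Theorem 3 with $d=0$. The construction uses sorting and a bounded number of rounds of iterated sums, products and quotients of rationals, so it is in NC. □

### 4.5 Two buyers and two priors

With two buyers and one prior, implementability is decided by sorting and checking $m$ inequalities. A second prior changes this, because its likelihood ratios can store the coefficients of a linear program.

Recall that an algorithm is *strongly polynomial* if it uses polynomial space and its number of arithmetic operations and comparisons is polynomial in the number of input entries. Finding one for linear feasibility is the question behind the ninth problem of Smale (1998).

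**Theorem 4** *Given two rational priors and a rational monotone family for two buyers, implementability can be decided in strongly polynomial time if and only if the feasibility of arbitrary systems of rational linear inequalities can.*

*Proof* One direction holds because (1)–(2) is a linear system with $m^2$ variables.

For the other, take a system $Vw\ge b$, with integer data after clearing denominators. By Cramer's rule, if it is feasible then it has a solution with

$$\|w\|_\infty\le U=\prod_j\Big(1+|b_j|+\sum_k|V_{jk}|\Big).$$

Substituting $w=U(2u-\mathbf 1)$, we may assume that all variables lie in $[0,1]$.

Give each nonzero matrix entry its own copy $u_e$ of its variable, and let $D_e>0$ be the absolute value of the entry. Add inequalities that equate the copies and impose the bounds. For a matrix $M$ with entries in $\{0,\pm1\}$, every row now has one of the two forms

$$\sum_eM_{je}u_e\ge b_j\qquad\text{or}\qquad\sum_eM_{je}D_eu_e\ge b_j.\tag{11}$$

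Let $T$ index the distinct numbers $\theta_c$ among $-1,0,1,2$ and the ratios $D_e/(1+D_e)$. Let $\pi$ be uniform, and let the second prior be proportional to $2+\theta_c$. Then $\theta_c$ is a linear function of $\ell(c)$, which we take as $\theta$.

Let $\gamma^e$ take the values $1$, $D_e$ and $-(1+D_e)$ at the likelihood vectors with $\theta=0$, $\theta=1$ and $\theta=D_e/(1+D_e)$, respectively. This is a circuit. By Proposition 4, balanced arrays satisfy

$$y(o_j,\sigma^0)=\sum_eM_{je}u_e,\qquad y(o_j,\sigma^1)=\sum_eM_{je}D_eu_e.$$

Neither $\sigma^0$ nor $\sigma^1$ is extreme for $\theta$. Apply Proposition 5 with $\bar\sigma^j=\sigma^0$ for rows of the first form and $\bar\sigma^j=\sigma^1$ for rows of the second. Take $R=1+\|b\|_\infty+\sum_e(1+D_e)$. The family $A^b$ is monotone, and it is implementable exactly when (11) is feasible.

Here $|C_e|=1$ and $|\Sigma|\le|E|+4$. So the number of types, all exponents, and the number of operations are polynomial in the dimensions of $V$. All numbers have polynomial encoding length. □

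## 5 Conclusion

For finitely many full-support i.i.d. priors on a finite type set, Border's theorem extends exactly when the opponents' types admit a complete sufficient statistic. The extension is Border's condition applied conditionally on the likelihood vector of the whole profile. For every other prior set, refinements contain arbitrary linear programs, even when interim allocations are monotone. The obstacle met by Koçyiğit et al. (2018) is therefore present already for two buyers and two arbitrarily close priors. Enlarging the prior set can remove it.

The negative results concern the implementable set. They do not show that the particular objective in (3) is hard to optimize. The refinements also use exponentially small probabilities and are not required to have monotone hazard rates. Two questions remain: whether universality persists under monotone hazard rates, and whether (3) itself has a strongly polynomial algorithm for two buyers and two arbitrary priors.
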